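# What Prediction and Foresight Can Save in Real-Time Reconstruction of Reversible Markov Sources under Metric Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor observes a finite Markov source and updates a receiver over an i.i.d. erasure channel with acknowledgments. A simple receiver holds the last delivered value, whereas an optimal one predicts the source and draws inferences from silence. We bound the difference for reversible sources and additive error costs that satisfy a relaxed triangle inequality. If every self-transition probability is at least $q_0>0$, any causal policy can be replaced by a hold policy with $(1+\varepsilon)\max\{1,(1-q_0)/q_0\}$ times its transmission rate and a constant multiple of its error. The factor $\max\{1,(1-q_0)/q_0\}$ is best possible. We then give an explicit wait-then-generate policy. With 16 times the rate, it comes within a constant factor of the error of any hold policy, even one whose transmitter knows the entire future of the source. Together, these results determine the minimum weighted sum of error and transmission rate up to constant factors. The constants depend only on $\varepsilon$, $q_0$ and the triangle constant, and not on the number of states, the mixing time, the erasure probability or the budget.

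## I. Introduction

Remote monitoring and actuation rely on a receiver that keeps a current copy of a process it cannot observe. The sensor can transmit in only a fraction of the slots, and some of its packets are lost. Salimnejad, Kountouris and Pappas [1] studied this problem for a symmetric Markov chain and a birth–death chain, with a receiver that holds the last delivered sample. They compared several sampling policies under a budget. They also proposed a *wait-then-generate* rule, in which the sensor tolerates an error for a while before reporting it.

Such comparisons leave open how far these simple designs are from the best possible system. That system may extrapolate between packets, interpret the absence of a packet, and schedule transmissions with both effects in mind. We show that for metric-type costs, reversibility strongly limits what it can gain. Both sources of [1] are reversible.

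### A. Related work

The cost of actuation error was introduced in [2] and optimized over scheduling policies, for a fixed estimator, in [3]. Joint optimization of the scheduler and the estimator is harder. Threshold scheduling and a simple estimator are jointly optimal under symmetry and unimodality assumptions [4]–[7]. For a general finite source, [7] gives a dynamic program on the space of beliefs, but no bound on the loss of a simple receiver. The work [8] optimizes the scheduler for a maximum a posteriori (MAP) estimator and identifies symmetric chains on which that estimator reduces to holding. For reversible continuous-time chains under query-based sampling, [9] shows that the MAP estimate changes only finitely often between samples.

A factor-six approximation for scheduling a linear system with a prescribed estimator appears in [10]. Triggering on accumulated error is a known method in event-based sampling [11]. For adversarial trajectories with a charge per update, no causal policy has a constant competitive ratio against the offline optimum [12], [13]. For Markov inputs, [14] computes nearly optimal policies for metrical task systems, with the best online policy as the benchmark.

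Two ideas below have precedents. Choosing an action by a quantile of its lifetime resembles the median rule for paging in [15]. Counting events along a reversible path in both time directions is in the spirit of [16], [17]. Our proofs use no results from these works.

### B. Contributions

For finite reversible sources and additive costs with a relaxed triangle inequality, we prove the following.

1. We find the exact worst-case factor by which prediction reduces the transmission rate, when a constant factor in the error is conceded and self-transition probabilities are at least $q_0>0$ (Theorem 3). It is $1$ for $q_0\ge1/2$ and $(1-q_0)/q_0$ otherwise.
2. We give a wait-then-generate policy that competes with every hold policy that knows the future of the source (Theorem 8). It uses 16 times the rate and incurs a constant multiple of the error. This needs no assumption on $q_0$.
3. For $q_0>0$, we characterize the jointly optimal weighted cost up to constant factors (Theorem 9). It is the sum of a term caused by channel outages and a term that counts the nearly constant pieces of the source trajectory. Wait-then-generate attains it.

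Our error constants are large and are not optimized. The results do not cover the consecutive error or the memory error of [1].

## II. System Model

The source $(X_t)$ is a stationary irreducible Markov chain on a finite set $\mathcal X$ with at least two states. Its transition matrix $P$ and stationary law $\pi$ satisfy $\pi(x)P(x,y)=\pi(y)P(y,x)$. Hence $(X_1,\dots,X_n)$ and $(X_n,\dots,X_1)$ have the same law. We write $\Pr_x$ and $\mathbb E_x$ for the chain started at $X_0=x$. Let

$$q_0=\min_xP(x,x),\qquad \Gamma=\max\Big\{1,\frac{1-q_0}{q_0}\Big\}\quad\text{if }q_0>0 .$$

Estimates lie in a finite set $\mathcal A\supseteq\mathcal X$. The cost $d:\mathcal A\times\mathcal A\to[0,\infty)$ is symmetric, vanishes on the diagonal, and for some $K\ge1$ satisfies

$$d(a,c)\le K\big(d(a,b)+d(b,c)\big).\tag{1}$$

The error indicator and the absolute error used in [1] have $K=1$. Squared Euclidean error has $K=2$ in every dimension. Distinct states may be at distance zero, so tracking a function of the state is included.

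In slot $t\ge1$ the transmitter observes $X_t$ and may attempt to send one packet, in which case $\alpha_t=1$. The packet is delivered in the same slot if $H_t=1$. The $H_t$ are i.i.d. Bernoulli with mean $p_s\in(0,1]$ and are independent of the source. Deliveries are acknowledged instantly, and the receiver cannot distinguish an erasure from silence. The receiver then outputs $\hat X_t\in\mathcal A$.

## III. Transmission Policies and Performance Metrics

### A. Transmission Policies

1. **Causal:** The decision $\alpha_t$ and the packet, whose size is unrestricted, are functions of $X_1,\dots,X_t$, past acknowledgments and an independent shared random seed. The output $\hat X_t$ is any function of the seed, the packets delivered so far and their arrival slots.
2. **Hold:** This is a causal policy in which each packet is an element of $\mathcal A$ and the receiver outputs the last delivered packet.
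3. **Clairvoyant hold:** The receiver holds, but the transmitter knows the whole source trajectory. It does not know the present or future channel.

The wait-then-generate policy is a hold policy, defined in Section VI.

### B. Error Metrics

The *rate* and the *error* of a policy are

$$\limsup_{n\to\infty}\frac1n\sum_{t=1}^n\mathbb E\alpha_t\qquad\text{and}\qquad\limsup_{n\to\infty}\frac1n\sum_{t=1}^n\mathbb E\,d(X_t,\hat X_t).$$

A policy *meets* $(R,D)$ if its rate is at most $R$ and its error is at most $D$.

For sequences $y,z$ and a finite set of slots $I$, define

$$\Delta_I(y,z)=\sum_{t\in I}d(y_t,z_t),\qquad W_I(y)=\min_{a\in\mathcal A}\Delta_I(y,a),$$

where $a$ also denotes the constant sequence. A minimizing $a$ is a *center* of $y$ on $I$.

Given $\lambda>0$, an interval $I$ is *calm* if $W_I(X)\le\lambda$, and *rough* otherwise. Single slots are calm, and so are subintervals of calm intervals. Let $M_n$ be the least number of calm intervals that partition $[1,n]$. The *segmentation rate* is

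$$\nu(\lambda)=\lim_{n\to\infty}\mathbb EM_n/n,$$

where the limit exists by subadditivity. The *outage error* is

$$L=\sum_{k\ge1}p_s(1-p_s)^k\varphi(k),\qquad \varphi(k)=\mathbb E\,d(X_0,X_k).$$

It is the error of a hold receiver when the current state is sent in every slot.

## IV. The Effect of the Erasure Channel

For a random sequence $A=(A_t)$ in $\mathcal A$, let $\rho_A$ and $D_A$ be the upper long-run averages of $\Pr[A_t\ne A_{t-1}]$ and $\mathbb E\,d(X_t,A_t)$. We call $A$ a *target sequence* if $A_t$ is a function of $X_1,\dots,X_t$ and of randomness independent of the source and the channel. It defines a hold policy: send $A_t$ whenever $A_t\ne\hat X_{t-1}$.

**Lemma 1.** *The hold policy defined by a target sequence $A$ meets $\big(\rho_A/p_s,\;K(L+D_A)\big)$.*

*Proof.* See Appendix A.

**Lemma 2.** *If $q_0>0$ and a causal policy has error at most $D$, then $L\le2KD/q_0$. For any $q_0$, if a clairvoyant hold policy has error at most $D$, then $L\le8K^2D$.*

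*Proof.* See Appendix A.

Thus an error of order $L$ is unavoidable, and it remains to construct accurate target sequences that rarely change.

## V. Analysis of Predictive Receivers

**Theorem 3.** *Let the source be reversible with $q_0>0$, let $d$ satisfy (1), and let $0<\varepsilon\le1$. If a causal policy meets $(R,D)$ with $R,D>0$, then some hold policy meets*

$$\big((1+\varepsilon)\Gamma R,\;CD\big),$$

*where $C$ depends only on $\varepsilon$, $K$ and $q_0$. For every $q_0\in(0,1)$, this statement is false if $\Gamma$ is replaced by a smaller number.*

The main step is the following lemma.

**Lemma 4.** *Let $q_0>0$, $\lambda>0$ and $0<\delta\le1/2$. Put $m=\lceil7K/\delta^2\rceil$ and $C_0=624K^6(6K^2)^{m-1}/(q_0\delta)^2$. If a causal policy meets $(R,D)$, there is a target sequence with*

$$\rho_A\le(\Gamma+6\delta)(p_sR+D/\lambda),\qquad D_A\le C_0(\lambda p_sR+D).$$

*Proof.* See Appendix C.

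To see the idea, suppose the receiver correctly predicts a large gradual movement of the source. Then at many slots the likely future differs from the mirror image of the actual past. Read backward, the trajectory therefore departs from a likely continuation many times. We show that the expected number of such departures is bounded by a constant times the number of failed forecasts. Reversibility transfers this bound to the backward trajectory, so correctly predicted gradual movements are rare. Abrupt jumps need a separate argument, which produces $\Gamma$.

*Proof of Theorem 3.* Apply Lemma 4 with $\delta=\varepsilon/10$ and $\lambda=D/(\delta p_sR)$. This gives

$$\rho_A\le(\Gamma+6\delta)(1+\delta)p_sR\le(1+\varepsilon)\Gamma p_sR,\qquad D_A\le C_0(1+1/\delta)D.$$

Lemmas 1 and 2 give the claim with $C=K\big(2K/q_0+C_0(1+1/\delta)\big)$. Sharpness is proved in Section VII-A. ∎

For the probability of error, the theorem holds with exactly the receiver of [1].

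**Corollary 5.** *If $\mathcal A=\mathcal X$ and $d(x,y)=\mathbb 1(x\ne y)$, the hold policy in Theorem 3 can be chosen to send only the current sample $X_t$.*

*Proof.* Put $R'=(1+\varepsilon)\Gamma R$. The semantics-aware policy of [1] sends $X_t$ whenever $X_t\ne\hat X_{t-1}$. It has error $L$, and it errs exactly when an attempt fails. If $L<(1-p_s)R'$, its rate $L/(1-p_s)$ is below $R'$, so it suffices.

Otherwise take $A$ as in the preceding proof, and send only when $X_t=A_t\ne\hat X_{t-1}$. Consecutive deliveries carry different values of $A$, so the rate is at most $R'$. An error requires $X_t\ne A_t$ or a failed attempt. The error is therefore at most $D_A+(1-p_s)R'\le D_A+L$. ∎

## VI. Sampling Policy Optimization

Theorem 3 reduces joint design, within the stated factors, to a constrained Markov decision problem on the finite set $\mathcal X\times\mathcal A$. We now give an explicit policy that needs only a counter and a lookup table.

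### A. The wait-then-generate policy

Fix $\lambda>0$ and let $\theta=13K^4\lambda$. For the chain started at $x$, let $T\in\{1,2,\dots,\infty\}$ be the first $k$ for which $[0,k]$ is rough. Define the event

$$S(a,\ell)=\Big\{\sum_{0\le i<\min(\ell,T)}d(X_i,a)\le\theta\Big\}.$$

Let $\ell(x)$ be the largest $\ell\in\{1,2,\dots,\infty\}$ such that $\Pr_x[S(a,\ell)]\ge1/3$ for some $a$, and let $g(x)$ be such an $a$. These exist because $S(x,1)$ is certain, the events decrease in $\ell$, and $\mathcal A$ is finite. Also $d(x,g(x))\le\theta$.

The policy runs in *phases*, the first starting in slot 1. In a phase that starts in slot $u$, the target is $A_t=g(X_u)$. The next phase starts in the first slot $t>u$ with

$$\sum_{i=u}^td\big(X_i,g(X_u)\big)>\theta.$$

The target is delivered as in Section IV. The rule in [1] counts consecutive erroneous slots and sends the sample. This rule accumulates cost and sends a value chosen to last.

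**Lemma 6.** *The expected number of phases that start in $[1,n]$ is at most $15\,\mathbb EM_n$. Consequently, wait-then-generate meets*

$$\big(15\nu(\lambda)/p_s,\;KL+195K^5\lambda\nu(\lambda)\big).$$

*Proof.* See Appendix D.

**Lemma 7.** *Every random sequence $A$, causal or not, satisfies $\nu(\lambda)\le\rho_A+2D_A/\lambda$.*

*Proof.* Take a stretch $I\subseteq[1,n]$ on which $A$ is constant, and cut it from the left into maximal calm intervals. Each piece but the last becomes rough when its next slot is added, so $\Delta(X,A)>\lambda$ on the enlarged piece. A slot lies in at most two enlarged pieces. Hence there are at most $1+2\Delta_I(X,A)/\lambda$ pieces. Sum over the stretches. ∎

**Theorem 8.** *Let the source be reversible and let $d$ satisfy (1). If a clairvoyant hold policy meets $(R,D)$ with $R,D>0$, then wait-then-generate with $\lambda=30D/(p_sR)$ meets $(16R,\;6250K^5D)$.*

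*Proof.* The output of the clairvoyant policy changes at rate at most $p_sR$. Lemma 7 gives $\nu(\lambda)\le\frac{16}{15}p_sR$, and so $\lambda\nu(\lambda)\le32D$. Lemma 2 gives $L\le8K^2D$. Now apply Lemma 6. ∎

**Remark.** If $q_0>0$, Theorems 3 and 8 can be composed with $\varepsilon=1/16$. Whenever a causal policy meets $(R,D)$ with $R,D>0$, some wait-then-generate policy meets $(17\Gamma R,\,C'D)$, where $C'$ depends only on $K$ and $q_0$.

### B. Minimizing the sum of error and transmission cost

For a price $\kappa>0$ per attempt, let $\mathrm{OPT}(\kappa)$ be the infimum, over all causal policies, of the error plus $\kappa$ times the rate.

**Theorem 9.** *Let the source be reversible with $q_0>0$, let $d$ satisfy (1), and put $\lambda=\kappa/p_s$. There is $c>0$, depending only on $K$ and $q_0$, such that*

$$c\,\big(L+\lambda\nu(\lambda)\big)\le\mathrm{OPT}(\kappa)\le210K^5\big(L+\lambda\nu(\lambda)\big).$$

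*Wait-then-generate with parameter $\lambda$ achieves the upper bound.*

*Proof.* The upper bound follows from Lemma 6. For the lower bound, take a causal policy with rate $R$ and error $D$. Lemma 4 with $\delta=1/2$ and Lemma 7 give

$$\lambda\nu(\lambda)\le(\Gamma+3+2C_0)(\kappa R+D).$$

Lemma 2 gives $L\le2KD/q_0$. ∎

## VII. Examples

We show that the rate factor in Theorem 3 is sharp and that neither reversibility nor (1) can be dropped from it. Throughout, $p_s=1$.

### A. The rate factor

Take the symmetric two-state source of [1], with self-transition probability $q_0$ and the error indicator. Let the receiver guess the more likely successor of the previous state, and let the sensor transmit when the guess would be wrong. The error is zero and the rate is $R=\min\{q_0,1-q_0\}$.

Under a hold policy, each change of state requires a transmission or an error in one of the two adjacent slots. A hold policy that meets $(R',D')$ therefore has $R'+2D'\ge1-q_0=\Gamma R$. Letting $D\to0$ in Theorem 3 proves sharpness.

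### B. A source that is not reversible

On the cycle $\mathbb Z_N$, let the source advance one step with probability $1/2$ and otherwise stay. Let $d$ be the circular distance. Send every $N$ slots, and output the last sample plus $\lfloor k/2\rfloor$ when it is $k$ slots old. This meets $(1/N,\sqrt N)$.

Fix $c\ge1$ and take a hold policy of rate at most $c/N$. Split time into frames of $\ell=\lfloor N/(4c)\rfloor$ slots. On average, at most a quarter of the frames contain a delivery. Pairing slots $\lfloor\ell/2\rfloor$ apart and using the law of large numbers shows that, for large $N$, a frame has $W(X)\ge\ell^2/10$ with probability at least $1/2$. The error is therefore at least $\ell/40$, which is not $O(\sqrt N)$.

### C. A cost without a triangle inequality

On $\{0,1\}^N$, let the source flip a uniformly chosen coordinate with probability $1/2$ and otherwise stay. This source is reversible. Fix an integer $w\ge2$ and let $N$ be large. Add estimates $(y,k)$ with $y\in\mathcal X$ and $0\le k\le w^2$. Such an estimate costs zero at $x$ if the Hamming distance from $x$ to $y$ is within $w$ of $k$. All other distinct pairs cost one.

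Let the receiver output $(y,\lfloor k/2\rfloor)$ when its last sample $y$ is $k$ slots old. Transmit when this would be wrong or when $k$ reaches $w^2$. The error is zero. A coordinate is flipped twice in $w^2$ slots with probability $o(1)$, so Kolmogorov's inequality gives a rate of at most $2/w^2$.

Once a held estimate is correct, with probability $1-o(1)$ every flip in the next $w^2$ slots moves the source away from $y$. The estimate is thus correct in at most $4w+3$ of these slots on average. A hold policy of rate at most $c/w^2$ has error at least $1-(4w+3)(1+c)/w^2$, which tends to one as $w$ grows.

## VIII. Conclusions

For reversible sources with self-transition probabilities at least $1/2$ and metric-type costs, a hold receiver with slightly more rate comes within a constant factor of the jointly optimal error. For faster sources with $q_0>0$, the rate factor becomes $(1-q_0)/q_0$. A wait-then-generate policy is within constant factors of both the best causal policy and the best clairvoyant hold policy. We have not determined whether $\varepsilon=0$ is possible in Theorem 3, or the best rate factor in Theorem 8.

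## Appendix

### A. Proof of Lemmas 1 and 2

*Lemma 1.* Since $\alpha_t$ is independent of $H_t$, the expected number of deliveries is $p_s$ times the expected number of attempts. Between two deliveries $A$ must change. This proves the rate bound.

Let $\tau$ be the last slot up to $t$ with $H_\tau=1$. Then $\hat X_t=A_\tau$, and $\tau$ is independent of $(X,A)$. By (1),

$$\mathbb E\,d(X_t,\hat X_t)\le K\sum_{k=0}^{t-1}p_s(1-p_s)^k\big[\varphi(k)+\mathbb E\,d(X_{t-k},A_{t-k})\big]+(1-p_s)^t\max d .$$

Averaging over $t$ proves the error bound. ∎

*Lemma 2, causal policies.* Let $e_k=\sum_x\pi(x)\min_a\mathbb E_x\,d(X_k,a)$. Conditioning on the first step shows that $e_k$ is nondecreasing. If $\tau=t-k$, then $\hat X_t$ depends on the source only through $X_1,\dots,X_{t-k}$. Hence

$$D\ge\sum_{k\ge1}p_s(1-p_s)^ke_k.$$

Given $X_j=x$, both $X_0$ and $X_{2j}$ have law $P^j(x,\cdot)$, by reversibility. So (1) gives $\varphi(2j)\le2Ke_j$. Also $q_0\varphi(2j-1)\le\varphi(2j)$, since the last step is a self-transition with probability at least $q_0$. Thus $\varphi(k)\le2Ke_k/q_0$ for all $k\ge1$, and the claim follows.

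*Lemma 2, clairvoyant hold policies.* The output is constant from one slot with $H=1$ until just before the next. Such stretches of length $\ell$ occur at rate $p_s^2(1-p_s)^{\ell-1}$, independently of the source. On a stretch $I$ of length $\ell$, (1) gives

$$\sum_{u,v\in I,\ u<v}d(X_u,X_v)\le K\ell\,W_I(X).$$

Its expected cost is therefore at least $\frac1{2K}\sum_{1\le j\le\ell/2}\varphi(j)$. Summing over $\ell$,

$$D\ge\frac1{2K}\sum_{j\ge1}p_s(1-p_s)^{2j-1}\varphi(j).$$

Finally, $\varphi(k)\le K\big(\varphi(\lfloor k/2\rfloor)+\varphi(\lceil k/2\rceil)\big)$ yields $L\le4K\sum_{j\ge1}p_s(1-p_s)^{2j-1}\varphi(j)$. ∎

### B. Two deterministic lemmas

**Lemma 10.** *If $I,I'$ are nonempty finite sets of slots with $|I'|\le2|I|$, then for every sequence $y$ and every $c\in\mathcal A$,*

$$\Delta_{I'}(y,c)\le3K^2W_{I\cup I'}(y)+2K^2\Delta_I(y,c).$$

*Proof.* Let $b$ be a center on $I\cup I'$, with cost $W$. Then $|I|\,d(b,c)\le K(W+\Delta_I(y,c))$ and $\Delta_{I'}(y,c)\le K(W+|I'|\,d(b,c))$. ∎

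Intervals are *non-overlapping* if they share at most an endpoint. A window $[u-r,u+r]$ is *skewed* for $y$ if

$$\sum_{k=1}^rd(y_{u-k},y_{u+k})>\sigma:=10K^4\lambda.$$

Its *left half* is $[u-r,u]$. Let $V_I(y)$ be the sum of $d(y_{t-1},y_t)$ over adjacent slots of an interval $I$.

**Lemma 11.** *Let $I$ be a finite interval with $V_I(y)\le V$. If $I$ does not contain $m$ skewed windows with non-overlapping left halves, then*

$$W_I(y)\le(6K^2)^{m-1}\omega,\qquad\text{where }\omega=8K\sigma+4KV.$$

*Proof.* Let $I$ start at $0$. Let $z\ge1$ be the smallest midpoint of a skewed window in $I$, or $z=|I|$ if there is none.

Consider the pairs $s<t$ in $I$ with $s+t<2z$. Those with even sum fall into at most $z$ windows, none of them skewed. Their distances $d(y_s,y_t)$ therefore total at most $z\sigma$. For a pair with odd sum, use

$$d(y_s,y_t)\le Kd(y_s,y_{t-1})+Kd(y_{t-1},y_t).$$

Each $t$ has at most $z$ partners $s$. So the total over all the pairs is at most $z(2K\sigma+KV)$.

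Put $j=\lceil z/2\rceil$, $U=[0,z)$ and $U'=[z,z+j)\cap I$. Every $s\in[0,j)$ and $t\in U\cup U'$ satisfy $s+t<2z$, and each unordered pair arises in this way at most twice. Averaging over $s$, with $y_s$ as the constant, gives

$$W_{U\cup U'}(y)\le\frac{2z}{j}(2K\sigma+KV)\le\omega.$$

If $U\cup U'=I$, we are done. This covers $m=1$.

Otherwise $|U|\le2|U'|$. The interval $I'=I\setminus U$ does not contain $m-1$ skewed windows with non-overlapping left halves, since the window at $z$ could be added to them. Apply Lemma 10 to $U'$ and $U$, with $c$ a center on $I'$. This gives

$$W_I(y)\le3K^2\omega+(2K^2+1)W_{I'}(y)\le3K^2\big(\omega+W_{I'}(y)\big).$$

Induction on $m$ completes the proof. ∎

### C. Proof of Lemma 4

The transmitter runs a private copy of the given policy, including its receiver, on the true source and a simulated channel. Let $\mathcal F_t$ be generated by $X_1,\dots,X_t$ and all the simulation randomness. The source is Markov with respect to this filtration. The construction below does not depend on the horizon $n$, which is used only for counting.

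**Step 1: Epochs.** The first epoch starts in slot 1. An epoch that starts in slot $b$ has an $\mathcal F_b$-measurable *forecast* $(a_t)_{t\ge b}$. Here $a_b=X_b$, and for $t>b$, $a_t$ is what the simulated receiver would output if nothing more were delivered after slot $b$. The next epoch starts in the first slot $t>b$ in which a simulated packet is delivered or $\Delta_{[b,t]}(X,a)>\lambda$. Thus

$$\Delta_{[b,t]}(X,a)\le\lambda\quad\text{for every slot $t$ of the epoch}.\tag{2}$$

Let $J$ be the number of epochs that start in $[1,n]$. If the next epoch starts at $t$ without a delivery, the simulated policy paid more than $\lambda$ on $(b,t]$. Hence

$$\limsup_{n\to\infty}\mathbb EJ/n\le p_sR+D/\lambda.\tag{3}$$

**Step 2: Departures from likely continuations.** A word $(z_0,\dots,z_r)$ over $\mathcal A$ is *plausible from $x$* if

$$\Pr\nolimits_x\Big[\sum_{k=0}^rd(X_k,z_k)\le\lambda\Big]\ge\delta.$$

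Prefixes of plausible words are plausible. A word $w$ over $\mathcal X$ is a *surprise* if some word $z$ of the same length, plausible from $w_0$, has $\sum_kd(w_k,z_k)>9K^3\lambda$. A surprise has at least two letters.

Let $N$ be the largest number of non-overlapping intervals in $[1,n]$ on which $X$ spells a surprise. We claim that

$$\mathbb EN\le(7K/\delta)\,\mathbb EJ.\tag{4}$$

Fix an epoch with start $b$ and forecast $a$. A *candidate* at a slot $v$ of this epoch is a sequence $z$ on $[b,e]$, with $v\le e\le n$, such that:

- $z=a$ on $[b,v)$;
- $(z_v,\dots,z_e)$ is plausible from $X_v$;
- $e$ is the first slot with $\Delta_{[b,e]}(z,a)>8K^2\lambda$.

The candidate *comes true* if $\Delta_{[b,e]}(X,z)\le2\lambda$. By (2), this has probability at least $\delta$ given $\mathcal F_v$. Two candidates *conflict* if their distance $\Delta$ on their common domain exceeds $4K\lambda$. By (1), conflicting candidates cannot both come true.

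Go through the slots of the epoch in order, and through the candidates at each slot in a fixed order. Select a candidate if it conflicts with all those already selected in the epoch. Selection at $v$ is $\mathcal F_v$-measurable, and at most one selected candidate per epoch comes true. So the expected total number selected is at most $\mathbb EJ/\delta$.

Now take a non-overlapping family of surprise intervals, and a member $[v,v']$ that lies inside the epoch. By (1) and (2), the plausible word that witnesses the surprise is at distance more than $9K^2\lambda-\lambda\ge8K^2\lambda$ from $a$ on $[v,v']$. A prefix of it therefore gives a candidate $z$ at $v$, with end $e\le v'$. Assign the interval to a selected candidate $z^*$, with end $e^*$, that does not conflict with $z$. One exists, possibly $z$ itself. We bound the number of intervals assigned to a given $z^*$.

- Suppose $e<e^*$. Then (1) gives $\Delta_{[v,e]}(z^*,a)>8K\lambda-4K\lambda=4K\lambda$. But $\Delta_{[b,e^*)}(z^*,a)\le8K^2\lambda$, and each slot lies in at most two intervals of the family. So at most $4K$ intervals are of this kind.
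- Suppose $e\ge e^*$. Then $v\le e^*$, since otherwise $z=a$ on $[b,e^*]$ and the two candidates conflict. So the interval contains $e^*$, which holds for at most two intervals.

Each selected candidate thus receives at most $6K$ intervals. At most $J-1$ intervals of the family meet more than one epoch. This proves (4).

**Step 3: A piecewise constant approximation.** Put $V_0=6K^3\lambda/(q_0\delta)$. At the start $b$ of an epoch, divide $[b,\infty)$ into *blocks*, using only the forecast. If a block starts at $c$, the next starts at the first $t>c$ for which one of the following holds:

- (i) $d(a_{t-1},a_t)>4K^3\lambda$;
- (ii) $V_{[c,t]}(a)>V_0$;
- (iii) $[c,t]$ contains $m$ windows that are skewed for $a$ and have non-overlapping left halves.

We call $t$ a *cut*, and its type is the first condition that holds. By Lemma 11, on each block the forecast is within total distance

$$\Lambda=104K^5(6K^2)^{m-1}\lambda/(q_0\delta)$$

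of some constant. This also holds for an infinite block, because $\mathcal A$ is finite. Let $B_t$ be this constant for the block that contains $t$, in the epoch that contains $t$. Then $B_t$ is $\mathcal F_t$-measurable.

A cut is *reached* if it lies in its own epoch and in $[1,n]$. We count the reached cuts by type.

**Step 4: Cuts of type (iii).** For each such cut in $[1,n]$, fix its $m$ windows at the start of the epoch. Call the cut *doubtful* if one of these windows $[u-r,u+r]$ has $u$ in the epoch and $(a_u,\dots,a_{u+r})$ not plausible from $X_u$. The first such $u$ is a stopping time. Given $\mathcal F_u$, the cut is reached with probability less than $\delta$, by (2).

An epoch has at most one doubtful cut that is not reached. The number $Y$ of reached doubtful cuts therefore satisfies $\mathbb EY\le\delta(\mathbb EY+\mathbb EJ)$, so $\mathbb EY\le2\delta\,\mathbb EJ$.

If a cut is reached and is not doubtful, then by (1) and (2) each of its windows satisfies

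$$\sum_{k=0}^rd(X_{u-k},a_{u+k})>10K^3\lambda-\lambda\ge9K^3\lambda.$$

Hence $(X_u,X_{u-1},\dots,X_{u-r})$ is a surprise. The left halves of all these windows, over all such cuts, are non-overlapping. Each such cut thus supplies $m$ surprises to the reversed trajectory $(X_n,\dots,X_1)$. By reversibility and (4), the expected number of these cuts is at most $7K\,\mathbb EJ/(m\delta)\le\delta\,\mathbb EJ$.

In total, at most $3\delta\,\mathbb EJ$ cuts of type (iii) are reached on average.

**Step 5: Cuts of type (ii).** Let $\xi_t=\min\{d(a_t,a_{t+1}),4K^3\lambda\}$, where $a$ is the forecast of the epoch containing $t$. If $X_{t+1}=X_t$ and $t+1$ is in the same epoch, then

$$\xi_t\le K\big(d(X_t,a_t)+d(X_{t+1},a_{t+1})\big).$$

By (2), each epoch contributes at most $2K\lambda+4K^3\lambda\le6K^3\lambda$ to $\sum_t\xi_t\mathbb 1(X_{t+1}=X_t)$. Since $\xi_t$ is $\mathcal F_t$-measurable,

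$$\mathbb E\sum_{t\le n}\xi_t\le6K^3\lambda\,\mathbb EJ/q_0=\delta V_0\,\mathbb EJ.$$

Each reached cut of type (ii) accounts for a separate part of this sum exceeding $V_0$. At most $\delta\,\mathbb EJ$ are therefore reached on average.

**Step 6: Cuts of type (i).** Call $t$ a *jump slot* if the forecast of its epoch has $d(a_t,a_{t+1})>4K^3\lambda$. At such a slot put

$$x=X_t,\qquad h=P(x,x),\qquad \mathcal Y=\{y\in\mathcal X:d(y,a_{t+1})\le\lambda\},\qquad p=P(x,\mathcal Y).$$

Then

$$\text{no estimate is within $\lambda$ of both $x$ and a point of $\mathcal Y$}.\tag{5}$$

Otherwise $d(x,y)\le2K\lambda$ for some $y\in\mathcal Y$, and $d(a_t,a_{t+1})\le K(\lambda+K(2K\lambda+\lambda))\le4K^3\lambda$.

In particular $x\notin\mathcal Y$, so $p\le1-h\le1-q_0$. The epoch continues into slot $t+1$ with conditional probability at most $p$, and it can end only once. Comparing expected continuations with expected endings, at most $\frac{1-q_0}{q_0}\mathbb EJ$ cuts of type (i) are reached on average. Likewise, at most $2\delta\,\mathbb EJ$ of them follow a jump slot with $p<\delta$.

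For the other jump slots we modify $B$. Scan the slots in order. A jump slot $t$ with $p\ge\delta$ starts a *freeze*, unless it lies strictly between the start and the end of an earlier one. The freeze ends at the first $t'>t$ with $X_{t'}\ne X_t$. Set $A_u=B_t$ for $t<u<t'$, and $A_u=B_u$ in all other slots. Then $A$ is a target sequence, the intervals $(t,t']$ are disjoint, and

$$\mathbb E[t'-t\mid\mathcal F_t]=1/(1-h)\le1/\delta.\tag{6}$$

The sequence $A$ changes at most once in $(t,t']$. We compare this with the number of epochs that start there. One starts at $t+1$ with probability at least $1-p$. For $k\ge1$, the source stays at $x$ through slot $t+k$ with probability $h^k$. By (5), the forecast then in force for slot $t+k+1$ is farther than $\lambda$ either from $x$ or from all of $\mathcal Y$. So an epoch starts in that slot with conditional probability at least $\min\{h,p\}$.

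Given $\mathcal F_t$, the expected number of epoch starts in $(t,t']$ is thus at least

$$1-p+\frac h{1-h}\min\{h,p\}\;\ge\;\min\Big\{1,\frac h{1-h}\Big\}\;\ge\;\frac1\Gamma.\tag{7}$$

For $h\ge1/2$, the first inequality holds because $p\le h$. For $h<1/2$, the left side decreases in $p$ and equals $h/(1-h)$ at $p=1-h$.

**Step 7: Totals.** Let $F$ be the number of freezes that start in $[1,n]$. Let $J'$ be the number of epoch starts in $[1,n]$ that lie in their intervals $(t,t']$. The last freeze extends beyond $n$ by at most $1/\delta$ slots on average. So (7) gives $\mathbb EF\le\Gamma(\mathbb EJ'+1/\delta)$.

Outside the intervals $(t,t']$, $A$ can change only at an epoch start, at a reached cut of type (ii) or (iii), or at a reached cut of type (i) with $p<\delta$. Its expected number of changes in $[1,n]$ is therefore at most

$$\mathbb E(J-J')+\mathbb EF+6\delta\,\mathbb EJ\le(\Gamma+6\delta)\,\mathbb EJ+\Gamma/\delta.$$

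The expected number of blocks that $B$ uses in $[1,n]$ is at most $(1/q_0+4\delta)\,\mathbb EJ\le3\,\mathbb EJ/q_0$. By (1) and (2),

$$\mathbb E\Delta_{[1,n]}(X,B)\le K(\lambda+3\Lambda/q_0)\,\mathbb EJ\le6K\Lambda\,\mathbb EJ/q_0.$$

In a freeze, each slot of $[t,t')$ has cost $d(X_t,B_t)$. By (6), passing from $B$ to $A$ multiplies the expected cost by at most $1/\delta$. Hence $\mathbb E\Delta_{[1,n]}(X,A)\le C_0\lambda\,\mathbb EJ$. Dividing both bounds by $n$ and applying (3) proves the lemma. ∎

### D. Proof of Lemma 6

Let $\mathcal F_t$ be generated by $X_1,\dots,X_t$. Fix a partition of $[1,n]$ into $M=M_n$ calm intervals. It has $M-1$ boundaries between adjacent slots, and every rough interval in $[1,n]$ crosses one of them.

**Step 1: Successful phases.** Call a phase that starts at $u$ *successful* if the trajectory from $u$ onward satisfies $S(g(X_u),\ell(X_u))$. This has probability at least $1/3$ given $\mathcal F_u$.

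Suppose a successful phase starts at $u$ and the next phase starts at $u'\le n$. Then either $[u,u']$ is rough or $u'-u\ge\ell(X_u)$. At most $M-1$ phases are of the first kind. Those of the second kind give disjoint intervals $[u,u+\ell(X_u)-1]$ in $[1,n]$.

Let $Q$ be the largest number of disjoint intervals in $[1,n]$ of the mirror form $[v-\ell(X_v)+1,v]$. By reversibility, the expected number of phases of the second kind is at most $\mathbb EQ$. Allowing for the last phase,

$$\mathbb E[\text{number of phases that start in }[1,n]]\le3(\mathbb EM+\mathbb EQ).\tag{8}$$

Put $u_0=0$, and let $u_{k+1}$ be the first $v$ with $v-\ell(X_v)\ge u_k$. These are stopping times. Choosing intervals by earliest right endpoint is optimal, so $Q=\#\{k\ge1:u_k\le n\}$.

For $k\ge1$ with $u_k<\infty$, put $\ell_k=\ell(X_{u_k})$, which is finite. Let $I_k=[u_k-\ell_k+1,u_k]$, and let $c_k$ be an $\mathcal F_{u_k}$-measurable center of $X$ on $I_k$. Let $S_k$ be the event that the trajectory from $u_k$ onward satisfies $S(c_k,\ell_k+1)$. By the maximality of $\ell_k$,

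$$\Pr[S_k\mid\mathcal F_{u_k}]<1/3.\tag{9}$$

**Step 2: Rough intervals are likely near $u_k$.** Let $E_k$ be the event that $[u_k-\ell_k+1,u_k+\ell_k]$ is rough. If this interval is calm, Lemma 10 gives $\Delta_{[u_k,u_k+\ell_k]}(X,c_k)\le5K^2\lambda\le\theta$, so $S_k$ holds. By (9),

$$\Pr[E_k\mid\mathcal F_{u_k}]\ge2/3.\tag{10}$$

Many of these intervals could cross the same boundary, so a further step is needed.

**Step 3: Rough intervals with bounded overlap.** Let $Z_k$ be the event that $u_{k+1}<\infty$ and $[u_k-\ell_k+1,u_{k+1}]$ is calm. We claim that

$$Z_k\cap E_{k+1}\subseteq S_k.\tag{11}$$

Write $u=u_k$ and $v=u_{k+1}$, and let $T$ be the first $i$ for which $[u,u+i]$ is rough. Since $\ell_{k+1}\le v-u$, the event $E_{k+1}$ implies $T\le2(v-u)$. Put

$$U=[u,\;u+\min\{\ell_k+1,T\}-1],\qquad U'=U\cap[u,v].$$

Then $U$ is calm, $|U|\le2|U'|$ and $|U'|\le2|I_k|$. On $Z_k$, the interval $I_k\cup U'$ is calm. Two applications of Lemma 10 give

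$$\Delta_{U'}(X,c_k)\le5K^2\lambda,\qquad\Delta_U(X,c_k)\le3K^2\lambda+10K^4\lambda\le\theta.$$

The last inequality is the event $S_k$, which proves (11).

Since $Z_k\in\mathcal F_{u_{k+1}}$, (9)–(11) give $\frac23\Pr[Z_k\mid\mathcal F_{u_k}]\le\frac13$. Hence $\Pr[Z_k\mid\mathcal F_{u_k}]\le1/2$.

**Step 4: Counting.** For each $1\le k<Q$, either $Z_k$ holds or the interval $[u_{k-1}+1,u_{k+1}]$ is rough. Each boundary is crossed by at most two of these intervals. Therefore

$$Q-1\le2(M-1)+\sum_{k\ge1}\mathbb 1(u_k\le n)\,\mathbb 1(Z_k).$$

Taking expectations gives $\mathbb EQ\le2\,\mathbb EM+\mathbb EQ/2$, so $\mathbb EQ\le4\,\mathbb EM$. By (8), the expected number of phases is at most $15\,\mathbb EM$.

The target is constant in each phase and has cost at most $\theta$ there. Thus $\rho_A\le15\nu(\lambda)$ and $D_A\le15\theta\nu(\lambda)$. Lemma 1 completes the proof. ∎
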